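# Injective Layers Decode All Message Passing on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed Graph Neural Networks (Dir-GNNs) aggregate over incoming and outgoing edges separately. Rossi et al. proved that, with injective components, they are exactly as expressive as the Directed Weisfeiler-Lehman test (D-WL), and that they are strictly more expressive than message passing which ignores direction or follows only one. In this paper, we derive both results from one recursive formula: the state of a node under an injective update rule can be decoded into its state under *any* other rule. Since D-WL and an injective Dir-GNN are both such rules, each decodes the other, and the upper and lower bounds become the same statement. The formula also gives both comparisons with conventional message passing, and three graphs on three nodes show that these are strict. The proof is self-contained and holds for every depth, for nodes and for graphs, with no bound on size or degree.

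## 1 Introduction

The expressive power of a Message Passing Neural Network (MPNN) is usually measured against color refinement [1, 2]. For directed graphs, Rossi et al. [3, Theorems 4.1 and 4.2] carried out this comparison for Dir-GNN. They showed that it matches D-WL and strictly exceeds two baselines: MPNN-D, which uses only outgoing edges, and MPNN-U, which treats all incident edges alike.

Their proof treats each comparison separately. Two inductions relate Dir-GNN to D-WL, and two more handle MPNN-U through an auxiliary test. A fifth induction and three tables of colors verify the counterexamples, and two lemmas on multisets are imported from [4]. The undirected template [1] also proves its upper and lower bounds separately.

Our starting point is that the test needs no special status. The usual upper bound uses nothing about color refinement except that its update loses no information. Stated for an arbitrary update with this property, the upper bound can be applied with the network and the test exchanged, and it then *is* the lower bound.

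**Contributions.**

- We reduce all the inclusions of [3] to a single decoding lemma with a three-sentence proof (Lemma A.1). No separate converse, auxiliary test or external result is needed.
- We obtain both strict separations by changing one edge of a directed triangle, with no colors to compute (Lemma A.5).

The theorems are those of [3], and the decoding step adapts a computation of [1]. What we offer is a shorter route to the theorems; Section 4 compares it with the closest proofs.

## 2 Background

Graphs $G=(V,E)$ are finite and directed. As in [3], all nodes carry the same input feature. Multisets are written $\{\!\{\cdot\}\!\}$, and their union $\uplus$ adds multiplicities. For a multiset $P$, we write $f(P)$ for its image under a map $f$, with multiplicities, and we set $P\times a=\{\!\{(b,a):b\in P\}\!\}$.

All the models of [3] update a node $i$ from the same three pieces of data: its own state, the states of its in-neighbors, and the states of its out-neighbors,

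$$
a=x_i^{(k-1)},\qquad P=\{\!\{x_j^{(k-1)}:(j,i)\in E\}\!\},\qquad Q=\{\!\{x_j^{(k-1)}:(i,j)\in E\}\!\}.
$$

Table 1 lists their update rules.

| Model | New state $x_i^{(k)}$ |
|---|---|
| Dir-GNN | $\mathrm{COM}^{(k)}\big(a,\ \mathrm{AGG}^{(k)}_{\leftarrow}(P\times a),\ \mathrm{AGG}^{(k)}_{\rightarrow}(Q\times a)\big)$ |
| MPNN-D | $\mathrm{COM}^{(k)}\big(a,\ \mathrm{AGG}^{(k)}(Q\times a)\big)$ |
| MPNN-U | $\mathrm{COM}^{(k)}\big(a,\ \mathrm{AGG}^{(k)}((P\uplus Q)\times a)\big)$ |
| D-WL [5] | $\mathrm{RELABEL}(a,Q,P)$ |

*Table 1: The four models. The maps AGG and COM are arbitrary and take real vector values. RELABEL is injective and is shared by the graphs being compared.*

The **histogram** of a graph at step $k$ is the multiset $\{\!\{x_i^{(k)}:i\in V\}\!\}$. A $K$-layer network outputs a function READOUT of its histogram at step $K$, and it **distinguishes** two graphs if its outputs on them differ. D-WL distinguishes two graphs if their histograms differ at some round.

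A family of networks distinguishes two graphs if one of its members does. One family is **at least as expressive** as another if it distinguishes every pair that the other does. It is **strictly more expressive** if it also distinguishes some further pair.

## 3 Lossless Message Passing

In this section, we keep only what the rows of Table 1 have in common. A **scheme** $x$ consists of an initial state, given to every node, and of maps $\Phi_1,\Phi_2,\dots$ defining

$$
x_i^{(k)}=\Phi_k(a,P,Q).
$$

We call the scheme **lossless** if each $\Phi_k$ is injective on the triples that it receives, over all nodes of all graphs under consideration.

Every row of Table 1 is a scheme, and D-WL is lossless by definition. A Dir-GNN with injective AGG and COM maps is lossless too: the new state determines $a$ and the two messages, the messages determine $P\times a$ and $Q\times a$, and these determine $P$ and $Q$.

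**Decoding.** A lossless step can be undone. To obtain the state of another scheme, with maps $\Psi_k$, we undo the step, decode its inputs, and apply the other rule:

$$
f_k\big(\Phi_k(a,P,Q)\big):=\Psi_k\big(f_{k-1}(a),\,f_{k-1}(P),\,f_{k-1}(Q)\big).\tag{1}
$$

### 3.1 Expressive power of Dir-GNN

Equation (1) yields the two theorems of [3]. Appendix A contains the formal statements and the complete proof.

**Theorem 3.1 (Informal).** *No Dir-GNN is more expressive than D-WL, and every Dir-GNN with injective components matches it.*

**Theorem 3.2 (Informal).** *Dir-GNN distinguishes strictly more pairs of graphs than MPNN-D, and strictly more than MPNN-U.*

Each inclusion is one choice of the two schemes in (1):

| Lossless scheme | Decoded scheme | Conclusion |
|---|---|---|
| D-WL | any Dir-GNN | upper bound |
| injective Dir-GNN | D-WL | lower bound |
| injective Dir-GNN | MPNN-D or MPNN-U | inclusion of the baselines |

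## 4 Related Work

**MPNNs and color refinement.** The undirected equivalence is due to Xu et al. [1] and Morris et al. [2]. The closest argument to ours is the proof of [1, Theorem 3], which writes embeddings as a function of colors by inverting the hash. Equation (1) is modelled on that step. Their induction must also maintain that this function is injective, and the upper bound for arbitrary networks takes a second argument [1, Lemma 2]. We never need $f_k$ to be injective, so one induction serves both purposes.

The view of the test as an MPNN appears in Geerts et al. [6, Example 3.2]. Together with an upper bound, it gives them equality of the *classes* [6, Proposition 5.2], but it does not address whether *every* injective network attains the bound. Lemma A.1 can be read as their upper bound with the test replaced by an arbitrary lossless scheme, and this replacement supplies the missing direction. Recent generalizations such as [7, Theorem 28] still prove the two refinements in turn.

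**Directed graphs.** Jaume et al. [8] analyzed an earlier directed architecture. The survey of Kuusisto and Lutz [9] uses the three-argument form of a layer that we adopt, and records the corresponding upper bound. Egressy et al. [10] observed that one-way message passing cannot compute the degree in the opposite direction, which is the weakness our MPNN-D example exploits. The two triangles that we use against MPNN-U are those of [3].

**Injective parametrizations.** Encoding multisets by primes is classical, and logarithms of primes were used to hash colors by Kersting et al. [11]. Bravo et al. [12] match color refinement with scalar features and a fixed analytic activation. That is a finer question about architectures, on which the theorems of [3] do not depend.

## 5 Conclusion

We showed that the expressivity theorems for Dir-GNN follow from one fact, that a lossless scheme decodes every scheme, together with an example on three nodes.

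**Limitations.** The saving is large relative to [3] and more modest relative to the undirected arguments [1, 6], whose inductive step we retain. Like the original results, ours assume exact arithmetic and say nothing about training. Finally, Theorem 3.2 concerns MPNN-U as formally defined in [3], where a neighbor joined in both directions counts twice. This convention cannot be dropped (Appendix B).

## A Analysis of Expressivity

### A.1 The decoding lemma

**Lemma A.1.** *Let $x$ be a lossless scheme and $y$ any scheme, both with at least $k$ steps. There is a map $f_k$ such that $y_i^{(k)}=f_k(x_i^{(k)})$ at every node of every graph under consideration.*

*Proof.* Let $f_0$ send the initial state of $x$ to that of $y$. For $k\ge1$, each state $x_i^{(k)}$ comes from a unique received triple $(a,P,Q)$, so (1) defines $f_k$ on these states, where $\Phi_k$ and $\Psi_k$ are the maps of $x$ and $y$. By induction, $(f_{k-1}(a),f_{k-1}(P),f_{k-1}(Q))$ is the triple that $y$ receives at node $i$, so the right side of (1) is $y_i^{(k)}$. ∎

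In particular, $f_k$ maps the $x$-histogram of each graph to its $y$-histogram. Hence:

> $(\ast)$ At any step, two nodes with equal $x$-states have equal $y$-states, and two graphs with equal $x$-histograms have equal $y$-histograms.

### A.2 Comparison with D-WL

We first give the formal version of Theorem 3.1. The nodes compared may lie in different graphs.

**Theorem A.2.** *Let $M$ be a $K$-layer Dir-GNN, and let $k\le K$.*

1. *Nodes with equal D-WL colors at round $k$ have equal embeddings at layer $k$. Any two graphs distinguished by $M$ are distinguished by D-WL within $K$ rounds.*
2. *If all the AGG and COM maps of $M$ are injective, then nodes with equal embeddings at layer $k$ have equal colors at round $k$. If READOUT is also injective, then $M$ distinguishes any two graphs that D-WL distinguishes within $K$ rounds.*
3. *For every $K$, there is a $K$-layer Dir-GNN all of whose components are injective.*

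*Thus the Dir-GNN family and D-WL distinguish the same pairs of graphs.*

*Proof.* For part 1, apply $(\ast)$ with $x$ = D-WL and $y=M$.

For part 2, $M$ is lossless by Section 3, so we may apply $(\ast)$ with the roles exchanged. If $M$ gives two graphs the same output, the injectivity of READOUT makes their embedding histograms equal at step $K$, and so their color histograms at round $K$ are equal. A color determines the previous color of its node, so the histograms of all earlier rounds are equal as well.

For part 3, let states and messages be positive integers, start from state $1$, and let $p_n$ be the $n$-th prime. In every layer and in both directions, use

$$
\mathrm{AGG}(X)=\prod_{(b,a)\in X}p_{2^b3^a},\qquad \mathrm{COM}(a,m,m')=2^a3^m5^{m'},
$$

and take $\mathrm{READOUT}(X)=\prod_{a\in X}p_a$. These maps are injective by unique factorization. ∎

### A.3 Comparison with MPNNs

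We now restate Theorem 3.2, and then prove its two halves as lemmas.

**Theorem A.3.** *The Dir-GNN family is strictly more expressive than the MPNN-D family and than the MPNN-U family.*

**Lemma A.4.** *Dir-GNN is at least as expressive as MPNN-D and as MPNN-U.*

*Proof.* If a $K$-layer network $y$ of either kind distinguishes two graphs, their $y$-histograms at step $K$ differ. By $(\ast)$, so do their histograms under the Dir-GNN of Theorem A.2(3), whose readout is injective. ∎

**Lemma A.5.** *Complete the path $1\to2\to3$ with one more edge, in three ways:*

$$
C:\ 3\to1,\qquad\qquad T:\ 1\to3,\qquad\qquad L:\ 3\to2.
$$

*No MPNN-U distinguishes $C$ from $T$, and no MPNN-D distinguishes $C$ from $L$. A one-layer Dir-GNN distinguishes both pairs.*

*Proof.* In both $C$ and $T$, each node is joined exactly once to each of the other two. An MPNN-U therefore performs the same computation on both graphs.

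In both $C$ and $L$, each node has exactly one out-neighbor. If all six nodes hold state $a$, each has $Q=\{\!\{a\}\!\}$, so an MPNN-D gives them all the same next state. The six states thus agree at every layer.

A Dir-GNN can compute the in-degree $|P|$ in one layer and read out the minimum. This is $1$ on $C$, and it is $0$ on $T$ and on $L$. ∎

*Proof of Theorem A.3.* Lemma A.4 gives the two inclusions, and Lemma A.5 shows that they are strict. ∎

Reversing all edges gives the same theorem for an MPNN that uses only incoming edges.

## B Remarks on the Definitions

Nothing in this appendix is used above. We check how the results depend on the conventions of Section 2.

**Neural components.** The equivalence with D-WL and Theorem A.3 remain true if Dir-GNNs must be built from sums and ReLU networks. For a given pair of graphs, the proofs need only a Dir-GNN that is lossless on that pair and whose readout separates its histograms.

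Fix $n$ and consider the graphs with at most $n$ nodes. We build scalar layers one at a time. The set $S\subset\mathbb R$ of states occurring before the next layer is finite. Choose distinct primes $q_{r,s}$ for $r\in\{0,1,2\}$ and $s\in S$, put $g_r(s)=\log q_{r,s}$, and define

$$
\Phi_k(a,P,Q)=g_0(a)+\sum_{b\in P}g_1(b)+\sum_{b\in Q}g_2(b).
$$

Factoring $e^{\Phi_k(a,P,Q)}$ recovers $(a,P,Q)$, so the layer is lossless. Each $g_r$ extends to a continuous piecewise linear function with finitely many pieces, which a ReLU network with one hidden layer computes exactly. The readout is built in the same way from a single sum. By $(\ast)$, this network distinguishes every pair of graphs with at most $n$ nodes that any scheme of the same depth does.

**Stopping D-WL.** The test is usually halted once rounds $t$ and $t+1$ induce the same partition of the nodes of the two graphs. The colors of round $t+1$ are then an injective renaming of those of round $t$. Two nodes therefore receive equal triples in round $t+2$ exactly when they do in round $t+1$, and the partition never changes again. Equality of the two histograms depends only on this partition, so halting does not affect the verdict.

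**Merging opposite edges.** Suppose MPNN-U were instead run on the simple undirected graph obtained by merging $(i,j)$ with $(j,i)$. Lemma A.4 would then fail. In a directed 4-cycle and in two disjoint directed 2-cycles, every node has in-degree and out-degree one. Any scheme gives all eight nodes the same state at every step, so no Dir-GNN distinguishes the two graphs. After merging, however, one graph is 2-regular and the other is 1-regular.
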